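# Ordinal Embedding with Optimal Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the accuracy of an ordinal embedding of an $n$-point metric space into $\mathbb R^d$ depends on the dimension $d$. Accuracy is measured by the relaxation, the largest ratio of two distances whose order is not preserved. For triplet comparisons we show that the worst-case relaxation is $\Theta(\log n/\log(d/\log n))$ for all $C\log n\le d\le n$. In particular, constant relaxation is achievable in dimension $n^{\varepsilon}$ for every fixed $\varepsilon>0$. The embedding is computed in polynomial time, by giving each comparison a small relative margin and then applying a random projection. For comparisons between arbitrary pairs we show that the worst-case relaxation is $\Theta(\log n)$ throughout the range $C\log n\le d\le n-n^{6/7}$, although $n-1$ dimensions preserve all comparisons exactly. Both results close gaps between the upper bound given by Bourgain's theorem and the lower bounds of Alon et al. and of Chatziafratis and Indyk.

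## 1 Introduction

Learned representations are often used only through comparisons. A retrieval system ranks candidates by their distance to a query, and a contrastive learner is trained on statements of the form "$u$ is closer to $v$ than to $w$". Formally, we are given a metric space $(X,\delta)$ with $n$ points and look for a map $f:X\to\mathbb R^d$ under which distances keep their order, though not necessarily their values. Such a map is called an *ordinal embedding*.

The basic question is how large $d$ has to be. Ordinal embeddings go back to non-metric multidimensional scaling [15, 20], and the exact version of the question is well understood. Dimension $n-1$ always suffices and dimension $\Omega(n)$ can be necessary [4]. The lower bound persists for *triplet* comparisons, in which the two distances share an anchor point [9]. For exact realizations of smaller sets of comparisons see [3], and for neighborhood graphs see [21].

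Since linear dimension is rarely affordable, Alon, Bădoiu, Demaine, Farach-Colton, Hajiaghayi and Sidiropoulos [2] proposed to preserve the order of two distances only when their ratio exceeds a factor $\alpha$, the *relaxation*. By counting sign patterns they showed that some metrics require

$$
\alpha\ \ge\ \frac{\log n}{\log d+\log\log n+O(1)}-1. \tag{1}
$$

Chatziafratis and Indyk [9, Theorem 3.3] extended (1) to triplets. In the other direction, Bourgain's theorem [5] and the Johnson–Lindenstrauss lemma [12] give $\alpha=O(\log n)$ in dimension $O(\log n)$. To our knowledge, no better upper bound for general metrics was known for any $d=o(n)$. In logarithmic dimension the two bounds differ by a factor $\log\log n$. In dimension $n^{0.1}$ they allow anything from a constant to $\log n$, so it was open whether additional dimensions reduce the relaxation at all.

Here we show that they do for triplets, and that for general comparisons they do not.

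**Main Contribution.** We determine the worst-case relaxation up to universal constant factors.

| Comparisons | Worst-case relaxation in $\mathbb R^d$ | Range |
|---|---|---|
| Triplets | $\Theta\big(\log n/\log(d/\log n)\big)$ | $C\log n\le d\le n$ |
| All pairs of distances | $\Theta(\log n)$ | $C\log n\le d\le n-n^{6/7}$ |

Equivalently, for $1\le\alpha\le c\log n$ the dimension needed for relaxation $\alpha$ is $n^{\Theta(1/\alpha)}\log n$ for triplets and $(1-o(1))n$ for all comparisons.

For the upper bound we construct a random hash function whose collision probabilities order every relevant triplet correctly, with relative margin $\Omega(n^{-O(1/\alpha)})$. For the lower bounds we force the image of the embedding to contain a large set of points that is nearly orthogonal or nearly equilateral.

**Outline.** Section 2 fixes the notation. Section 3 describes the triplet embedding, its cost and its guarantee. Section 4 presents the two lower bounds, and Section 5 discusses what remains open. The appendices contain the exact statements and complete proofs.

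## 2 Notation and Comparison Model

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $B(u,r)=\{z\in X:\delta(u,z)\le r\}$. Logarithms are natural unless a base is given, and $c,C$ denote positive universal constants. Averages and $L^2$ norms on a finite set refer to the uniform probability measure.

A map $f:X\to\mathbb R^d$ has *relaxation* $\alpha\ge1$ if, for all $u\ne v$ and all $x,y$,

$$
\delta(x,y)>\alpha\,\delta(u,v)\quad\Longrightarrow\quad\|f(x)-f(y)\|>\|f(u)-f(v)\|. \tag{2}
$$

It has *triplet relaxation* $\alpha$ if (2) holds whenever $x=u$. In that case, for every anchor and every set of candidates, the candidate that is nearest in the embedding is an $\alpha$-approximate nearest candidate in $X$.

Let $\mathrm{Ord}(n,d)$ be the infimum of all $\alpha$ such that every $n$-point metric has a map into $\mathbb R^d$ with relaxation $\alpha$. Define $\mathrm{Tri}(n,d)$ in the same way for triplet relaxation. A map of distortion $\alpha$ has relaxation $\alpha$, so [5, 12] give

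$$
\mathrm{Tri}(n,d)\le\mathrm{Ord}(n,d)=O(\log n)\qquad\text{for } d\ge C\log n. \tag{3}
$$

Our hard instances use the existence of bounded-degree expanders [11] in the following standard form, obtained by adding loops and taking a fixed power of the graph.

> There is a constant $\Delta\ge8$ such that for every $N\ge2$ there is a connected $\Delta$-regular multigraph on $N$ vertices whose random walk operator has $L^2$ norm at most $1/8$ on functions of mean zero.

We call this graph, with its path metric, *the expander on $N$ vertices*. A ball of radius $R$ in it has at most $\Delta^{R+1}$ points.

Finally, applying Cauchy–Schwarz to the eigenvalues of a nonzero symmetric matrix $M$ gives the well-known bound (see [1])

$$
\operatorname{rank}M\ \ge\ (\operatorname{tr}M)^2/\|M\|_F^2. \tag{4}
$$

## 3 Triplet Embedding via Multiscale Hashing

Expanders cannot be embedded with distortion $o(\log n)$ in any Euclidean dimension [16]. To improve on (3), we therefore have to stop approximating the distances and work with the comparisons directly.

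### 3.1 Compressing Comparisons

We reduce the dimension with the following result.

**Theorem 3.1 (Johnson–Lindenstrauss [12], Gaussian form).** *There is a constant $C_0\ge1$ with the following property. Fix $n\ge2$ points in a Euclidean space, let $0<\varepsilon<1$, and let $G$ be a matrix with $d\ge C_0\varepsilon^{-2}\log n$ rows and independent $\mathcal N(0,1/d)$ entries. Except with probability $1/n$, multiplication by $G$ changes every squared pairwise distance by a factor in $[1-\varepsilon,1+\varepsilon]$.*

A comparison therefore survives projection to $O(\varepsilon^{-2}\log n)$ dimensions if its two squared distances differ by a factor $1-\varepsilon$. It remains to create such a margin for every triplet with ratio above $\alpha$, in unrestricted dimension. The margin has to be relative, because a single anchor may see as many as $n-1$ different scales.

### 3.2 The Proposed Algorithm

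Rescale the metric so that its smallest nonzero distance is $1$. Put $r_j=8^j$ for $j\in\mathbb Z$, and let $L\ge0$ be the smallest integer with $r_L\ge\operatorname{diam}X$. Fix $0<\beta\le1$ and set

$$
\theta=\frac1{50(1+\beta\log n)}.
$$

At each scale $j=0,\dots,L$ we use two quantities. The first is the average Jaccard similarity of balls,

$$
k_j(u,v)=\mathbb E_\rho\,\frac{|B(u,\rho)\cap B(v,\rho)|}{|B(u,\rho)\cup B(v,\rho)|},\qquad \rho\text{ uniform in }[r_j/4,\,r_j/2]. \tag{5}
$$

Draw $\rho$ and a uniformly random ordering of $X$, and let $z_j(u)$ be the first element of $B(u,\rho)$. Then $k_j(u,v)=\mathbb P(z_j(u)=z_j(v))$. This is the random partition of Calinescu, Karloff and Rabani [7], viewed as min-wise hashing [6] of balls. Note that $z_j(u)=z_j(v)$ implies $\delta(u,v)\le r_j$.

The second quantity is a *capture probability*, which is small where the data are dense:

$$
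p_j(u)=\theta\,\max_{z\in X}\Big(1-\frac{\delta(u,z)}{r_{j-2}}\Big)_+\,|B(z,r_{j-1})|^{-\beta}\ \le\ \theta. \tag{6}
$$

Draw the maps $z_j$ and uniform variables $U_j\in[0,1]$, all independently. We say that $u$ is *captured* at scale $j$ if $U_j\le p_j(u)$. The label of $u$ is $(j,z_j(u))$ for the largest scale $j$ at which it is captured. A point that is never captured receives a label of its own.

Let $D_j(u,v)$ be the probability that $u$ and $v$ get different labels when only the scales $0,\dots,j$ are used. For a fixed pair $u,v$ write

$$
q_j=\max\{p_j(u),p_j(v)\},\qquad a_j=\min\{p_j(u),p_j(v)\}\,k_j(u,v),\qquad b_j=q_j-a_j.
$$

Scale $j$ gives the two points the same label with probability $a_j$, separates them with probability $b_j$, and otherwise captures neither. Hence

$$
D_{-1}(u,v)=1_{\{u\ne v\}},\qquad D_j(u,v)=b_j+(1-q_j)\,D_{j-1}(u,v). \tag{7}
$$

Put $D=D_L$. For every outcome, the matrix that indicates equal labels is positive semidefinite, and hence so is its expectation $(1-D(u,v))_{u,v}$, compare [8]. This justifies the factorization step below.

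> **Algorithm 3.1**
>
> 1. *Collision probabilities:* compute $D$ from (5)–(7).
> 2. *Factorization:* find $g:X\to\mathbb R^n$ with $\langle g(u),g(v)\rangle=(1-D(u,v))/2$, so that $\|g(u)-g(v)\|^2=D(u,v)$.
> 3. *Projection:* draw a $d\times n$ matrix $G$ as in Theorem 3.1 and output $f=Gg$.

Volume growth has long been used to combine scales in metric embeddings [10, 14, 19]. Here it determines how much of its remaining probability a point spends at each scale.

### 3.3 Computational Complexity

The labels are needed only for the analysis, and the first two steps are deterministic. The ratio in (5) is a step function of $\rho$ with at most $2n$ jumps, which can be found by sorting. Thus $D$ is computed with $O(n^3(L+\log n))$ real operations. The factorization costs $O(n^3)$ and the projection $O(n^2d)$. The number of scales $L$ affects the running time, but neither the dimension nor the relaxation.

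### 3.4 Relaxation Analysis

**Theorem 3.2.** *Let $0<\beta\le1$ and $d\ge Cn^{4\beta}\log n$. For every $n$-point metric, the output of Algorithm 3.1 has triplet relaxation $O(1/\beta)$, except with probability $1/n$. Consequently,*

$$
\mathrm{Tri}(n,d)=O\Big(\frac{\log n}{\log(d/\log n)}\Big)\qquad\text{for } C^2\log n\le d\le n.
$$

For $\beta=1/\log n$ this recovers the triplet bound in (3). Dimension $\log^2n$ gives relaxation $O(\log n/\log\log n)$, and dimension $n^\varepsilon$ gives $O(1/\varepsilon)$.

*Proof sketch.* Suppose that $v$ is much closer to $u$ than $w$ is. Let $\Pi$ be the probability that $u$ is not captured at any scale of size at least $\delta(u,w)$. Smaller scales cannot join $u$ and $w$, so $D(u,w)\ge\Pi$.

For the pair $u,v$, the scales just below $\delta(u,w)$ can still produce a common label, which is a gain. The larger scales may separate the pair, which is a loss. A large scale is likely to separate $u$ and $v$ only if the volume around $u$ grows quickly there. By (6), such growth lowers the capture probabilities at all higher scales, so the losses telescope. In total they cost about as much as two scales gain, and three scales of gain leave the required margin. The complete proof is in Appendix A.

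## 4 Lower Bounds

### 4.1 Triplet Comparisons

**Theorem 4.1.** *For all $n\ge2$ and $d\ge1$,*

$$
\mathrm{Tri}(n,d)\ \ge\ \frac{c\log n}{\log(2+d/\log n)}.
$$

This matches Theorem 3.2 over its whole range. For $d\ge\log^2 n$ its order agrees with (1). For $d=O(\log n)$ it removes the factor $\log\log n$.

*Proof sketch.* In any Euclidean image of an expander, the endpoints of an $s$-step random walk are on average almost as far apart as two independent points. Points at distance more than $\alpha s$ from an anchor must be placed farther from it than the endpoints of all such walks. If $\alpha s\le c\log n$, this yields $\sqrt n$ unit vectors with pairwise inner products at most $O(2^{-s})$, which requires $d=\Omega(2^s\log n)$.

### 4.2 General Comparisons

**Theorem 4.2.** *For every sufficiently large $n$ there is an $n$-point metric for which every map into $\mathbb R^d$ with $d\le n-n^{6/7}$ has relaxation at least $c\log n$. Together with (3), this gives*

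$$
\mathrm{Ord}(n,d)=\Theta(\log n)\qquad\text{for } C\log n\le d\le n-n^{6/7}.
$$

The Euclidean norm is essential here. Every metric embeds into $\ell_\infty$ of dimension $O(tn^{1/t}\log n)$ with distortion $2t-1$ [18], so in that norm constant relaxation is possible in dimension $n^{\varepsilon}$.

*Proof sketch.* Let $A(x)$ be the smallest embedded squared distance among pairs at distance at least $2^x$. General comparisons make this single function constrain all parts of the space.

We construct a product of expanders, each traversed at a different speed, and include a copy of it at each of $O(\log n)$ consecutive scales. If the relaxation is below $c\log n$, each copy bounds one increment of $A$ by a small combination of the preceding increments. The increments then decay geometrically down to $O(n^{-2/3})$. At that scale we place an equilateral set containing almost all of the points. Its image is so close to a regular simplex that it needs almost $n$ dimensions.

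Complete proofs of both theorems are in Appendix B. They build on the expander Poincaré inequality of [16] and the rank argument of [1]. We also replace each point by many copies, the device behind the large sphericity of complete bipartite graphs [4, 17].

## 5 Conclusions

We have determined the trade-off between dimension and relaxation for Euclidean ordinal embeddings, up to constant factors in the relaxation. For rankings from a common anchor, relaxation $\alpha$ costs $n^{\Theta(1/\alpha)}\log n$ dimensions. If distances must also be comparable across anchors, then in the worst case $0.99n$ dimensions improve on $O(\log n)$ dimensions by only a constant factor.

Several questions remain. Our constants are large and we have not optimized them, so the best constant in the exponent of $n^{\Theta(1/\alpha)}$ is unknown. We also do not determine the relaxation for $d=o(\log n)$, or how $\mathrm{Ord}(n,d)$ falls to $1$ between $n-n^{6/7}$ and $n-1$ dimensions.

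## Appendix A: Exact Statement and Proof of Theorem 3.2

**Theorem A.1.** *Let $0<\beta\le1$. The function $D$ of Section 3.2 satisfies $D(u,w)>0$ for $u\ne w$. Moreover, if $u\ne v$ and $\delta(u,w)>2^{22}\beta^{-1}\delta(u,v)$, then*

$$
D(u,v)\le\Big(1-\frac{n^{-2\beta}}{100}\Big)D(u,w).
$$

*Proof.* With positive probability $u$ is never captured, which gives the first claim.

For the second claim, let $t$ be the integer with $r_t<\delta(u,w)\le r_{t+1}$. Then $1\le\delta(u,v)\le2^{-19}\beta r_t$, so $3\le t<L$. Define

$$
W_j=|B(u,r_j)|^{-\beta},\qquad W=W_{t-1},\qquad\sigma_j=\frac{\delta(u,v)}{r_{j-2}},\qquad\Pi=\prod_{j=t+1}^L(1-p_j(u)).
$$

The sequence $W_j$ is non-increasing, and $W\ge n^{-\beta}$. We also have

$$
\sigma_{t+i}\le2^{-13}\,8^{-i}\beta. \tag{8}
$$

In particular $\sigma_j\le\beta/16$ for $j\ge t-3$, so Lemma C.1 applies to the pair $u,v$ at all these scales. Below, $a_j,b_j,q_j$ refer to this pair.

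**The far pair.** With probability $\Pi$, the point $u$ is not captured at any scale above $t$. Its label is then either its own or $(j,z_j(u))$ with $j\le t$. Since $\delta(u,w)>r_t$, the point $w$ cannot share that label. Hence

$$
D(u,w)\ge\Pi. \tag{9}
$$

**The near pair.** By (7) we have $D_j(u,v)\le b_j+(1-p_j(u))D_{j-1}(u,v)$. For $j>t$, divide this by $\prod_{l=t+1}^j(1-p_l(u))$, which is at least $(1-\theta)^{j-t}$. Summing over $j$ gives

$$
\frac{D(u,v)}{\Pi}\le D_t(u,v)+\sum_{i=1}^{L-t}(1-\theta)^{-i}\,b_{t+i}. \tag{10}
$$

To bound the first term, rewrite (7) as $1-D_j=a_j+(1-q_j)(1-D_{j-1})$. We keep only the contributions of the scales $t-3,t-2,t-1$ and use $q_j\le\theta\le1/50$. Lemma C.1(i) gives

$$
1-D_t(u,v)\ge(1-\theta)^3\sum_{j=t-3}^{t-1}a_j\ge3\cdot0.98^3\cdot\tfrac{15}{16}\,\theta W\ge2.6\,\theta W. \tag{11}
$$

To bound the sum in (10), note that convexity of $x\mapsto x^i$ gives

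$$
(1-\theta)^{-i}\le(1+2\theta)^i\le1+\theta\,3^i.
$$

By Lemma C.1(ii), estimate (8) and telescoping,

$$
\sum_{i=1}^{L-t}b_{t+i}\le\theta\Big(2^{-13}W\sum_{i\ge1}8^{-i}+W_{t-1}+W_t\Big)\le(2+2^{-13})\,\theta W.
$$

Since $\theta\beta(1+\log n)\le1$, Lemma C.1(iii) and (8) also give $b_{t+i}\le2^{-13}8^{-i}W$. Therefore

$$
\theta\sum_{i=1}^{L-t}3^i\,b_{t+i}\le2^{-13}\,\theta W.
$$

The sum in (10) is thus at most $2.1\,\theta W$. Together with (9) and (11) we obtain

$$
D(u,v)\le(1-\theta W/2)\,\Pi\le(1-\theta W/2)\,D(u,w).
$$

Finally, $1+\beta\log n\le n^\beta$ implies $\theta W/2\ge n^{-2\beta}/100$. ∎

*Proof of Theorem 3.2.* Put $\varepsilon=n^{-2\beta}/200$ and $C=200^2C_0$. If $d\ge Cn^{4\beta}\log n$, then Theorem 3.1 applies to $g(X)$ with this $\varepsilon$. On its success event, every triplet as in Theorem A.1 satisfies

$$
\|f(u)-f(v)\|^2\le(1+\varepsilon)(1-2\varepsilon)D(u,w)<(1-\varepsilon)D(u,w)\le\|f(u)-f(w)\|^2.
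$$

So $f$ has triplet relaxation $2^{22}/\beta$.

For $C^2\log n\le d\le n$, choose $\beta=\log(d/\log n)/(8\log n)$. Then $0<\beta\le1$ and $Cn^{4\beta}\log n=C\sqrt{d\log n}\le d$, which gives the bound on $\mathrm{Tri}(n,d)$. ∎

## Appendix B: Exact Statements and Proofs of Theorems 4.1 and 4.2

**Theorem B.1.** *Let $X$ be the expander on $n$ vertices, and let $f:X\to\mathbb R^d$ have triplet relaxation $\alpha$. If $s\ge14$ is an integer with $\Delta^{8\alpha s}\le n$, then $d\ge2^{s-17}\log n$.*

*Proof.* Put $\eta=2^{-s}$. The hypothesis gives $n\ge2^{24s}$, so $\eta\ge n^{-1/24}$. Let $T$ be the operator of the $s$-step random walk. Its norm on functions of mean zero is at most $\eta^3$.

Call two points *far* if their distance exceeds $\alpha s$. Each point is far from all but at most $\Delta^{\alpha s+1}\le n^{1/4}$ points. The relaxation condition gives

$$
\|f(u)-f(v)\|\le\|f(u)-f(w)\|\qquad\text{if }\delta(u,v)\le s\text{ and }w\text{ is far from }u. \tag{12}
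$$

It also shows that $f$ is not constant, so we may assume $\mathbb Ef=0$ and $\mathbb E\|f\|^2=1$. Write $h(u)=\|f(u)\|$ and $\mu=\mathbb Eh\le1$.

**The mean norm is at least $1/5$.** At least half of all points satisfy $h\le2\mu$, so every $v$ is far from some $w$ with $h(w)\le2\mu$. If $\delta(u,v)\le s$, then (12) with anchor $v$ gives

$$
h(u)\le h(v)+\|f(v)-f(w)\|\le2h(v)+2\mu.
$$

Averaging over the endpoint $v$ of a walk from $u$ yields $h\le2Th+2\mu$. Taking $L^2$ norms gives $1\le2(\mu+\eta^3)+2\mu$, and hence $\mu\ge1/5$.

**Many points are typical.** Consider the conditions

$$
h(u)\le\mu+\eta,\qquad|Th(u)-\mu|\le\eta,\qquad\|Tf(u)\|\le\eta.
$$

By Markov's inequality, the first holds for a fraction at least $\eta/(\mu+\eta)\ge\eta/2$ of the points. By Chebyshev's inequality, each of the others fails for a fraction at most $\eta^4$. So at least $\eta n/4$ points satisfy all three. Among them we greedily choose a set $S$ of pairwise far points with

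$$
|S|\ge\eta n^{3/4}/4\ge\sqrt n+1.
$$

**The typical points form a spherical code.** Let $u,w\in S$ be distinct. Square (12) and average over the endpoint $v$ of a walk from $u$. Using $T(h^2)\ge(Th)^2$ and $h(u)\le2$, we get

$$
\|f(u)-f(w)\|^2\ge h(u)^2-2\langle f(u),Tf(u)\rangle+T(h^2)(u)\ge h(u)^2-4\eta+(\mu-\eta)^2. \tag{13}
$$

Expanding the left side and using $h(w)\le\mu+\eta$ gives $\langle f(u),f(w)\rangle\le4\eta$.

The right side of (13) is at least $1/25-6\eta>1/36$, so at most one point of $S$ has $h\le1/12$. Discard it and normalize the remaining vectors. This leaves at least $\sqrt n$ unit vectors with pairwise inner products at most $576\eta\le\varepsilon:=2^{10-s}$.

We have $\varepsilon\le1/16$ and $\varepsilon^{-3}\le n^{1/8}$, so Lemma C.3 gives

$$
d\ge\frac{\log n}{120\,\varepsilon}\ge2^{s-17}\log n. \qquad ∎
$$

*Proof of Theorem 4.1.* Take $s=17+\lceil\log_2(2+d/\log n)\rceil$. Then $2^{s-17}\log n>d$, so Theorem B.1 forces $\Delta^{8\alpha s}>n$. This means $\alpha>\log n/(8s\log\Delta)$. ∎

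We now construct the metric for general comparisons. Fix integers $J,N\ge2$.

- Let $Y_0$ consist of $N$ points at mutual distance $1$, and write $\delta_0$ for this metric. Let $T_0$ be the Markov operator that jumps to a uniform point, and put $\lambda_0=0$.
- For $1\le j\le J$ put $s_j=J-j+1$. Let $Y_j$ be the expander on $\Delta^{2s_j2^j}$ vertices, and let $\delta_j$ be its path metric divided by $s_j$. Let $T_j$ be the operator of the $s_j$-step walk, and put $\lambda_j=8^{-s_j}$.

Each $T_j$ moves a point by at most $1$ in $\delta_j$ and has norm at most $\lambda_j$ on functions of mean zero. By the bound on the size of balls, independent uniform points $x_j,y_j\in Y_j$ satisfy

$$
\mathbb P\big(\delta_j(x_j,y_j)<2^j\big)\le\Delta^{-s_j2^j}\le\tfrac18\qquad(1\le j\le J). \tag{14}
$$

Give $Y=Y_0\times\dots\times Y_J$ the metric $\max_j\delta_j$. Since $\sum_{j=1}^Js_j2^j\le2^{J+2}$, we have

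$$
|Y|\le N\Delta^{2^{J+3}}. \tag{15}
$$

Put $I=J+\lceil\log_2N\rceil$. The space $X$ is the disjoint union of

- a copy of $Y$ with distances multiplied by $2^i$, for each $i=0,\dots,I$, and
- a set $S$ of at least two points at mutual distance $2^I$.

The distance between points in different parts is the largest diameter of a part. This defines a metric $\delta$ on $X$.

**Theorem B.2.** *If $f:X\to\mathbb R^d$ has relaxation $\alpha<2^{J-1}$, then*

$$
d\ \ge\ |S|-2-\Big(\frac{3J|S|}{N}\Big)^2.
$$

*Proof.* For integers $0\le t\le I+J$ define

$$
A(t)=\min\{\|f(u)-f(v)\|^2:\ \delta(u,v)\ge2^t\}.
$$

By (14), the largest copy of $Y$ contains a pair at distance at least $2^{I+J}$, so these minima exist. The function $A$ is non-decreasing. Comparison with a pair in $S$ shows that $A(I+J)>0$, and we rescale $f$ so that $A(I+J)=1$. Since $\alpha<2^{J-1}$,

$$
\delta(u,v)\le2^i\quad\Longrightarrow\quad\|f(u)-f(v)\|^2\le A(i+J-1)\qquad(0\le i\le I). \tag{16}
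$$

**One inequality for each copy.** Fix $i$, and draw $x,x',\ell,y$ in the $i$-th copy of $Y$ as in Lemma C.2. Then $\delta(x,x')\le2^i$, so that lemma and (16) give

$$
\mathbb E\|f(x)-f(y)\|^2\le A(i+J-1). \tag{17}
$$

Let $\ell'$ be the largest $j\in\{1,\dots,\ell\}$ with $\delta_j(x_j,y_j)\ge2^j$, and let $\ell'=0$ if there is none. Put $\xi=J-\ell'$. If $x_0\ne y_0$, then $\delta(x,y)\ge2^{i+\ell'}$. Since $\mathbb P(x_0=y_0)=1/N$ and $A\le1$,

$$
\mathbb E\|f(x)-f(y)\|^2\ge\mathbb E\,A(i+J-\xi)-\frac1N. \tag{18}
$$

The definition of $\ell$ gives $\mathbb P(J-\ell\ge a)=8^{-a}$ for $0\le a\le J$. If $J-\ell=a<m\le J$, then $\xi\ge m$ requires the event in (14) to occur in $m-a$ independent coordinates. Hence, for $1\le m\le J$,

$$
\mathbb P(\xi\ge m)\le8^{-m}+\sum_{a=0}^{m-1}8^{-a}\,8^{-(m-a)}=(m+1)8^{-m}\le4^{-m}. \tag{19}
$$

**The increments decay.** Write $e(t)=A(t)-A(t-1)\in[0,1]$. For $t=i+J$ we have

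$$
\mathbb E\,A(t-\xi)=A(t)-\sum_{m=1}^J\mathbb P(\xi\ge m)\,e(t-m+1).
$$

Combining this with (17)–(19) gives

$$
e(t)\le\sum_{m=1}^J4^{-m}e(t-m+1)+\frac1N\qquad(J\le t\le I+J). \tag{20}
$$

We claim that $e(t)\le2^{J-t}+2/N$ for $1\le t\le I+J$. This is trivial for $t\le J$. For $t>J$, move the term $m=1$ in (20) to the left side and use induction:

$$
\frac34\,e(t)\le\sum_{m\ge2}4^{-m}\Big(2^{J-t+m-1}+\frac2N\Big)+\frac1N=\frac{2^{J-t}}4+\frac7{6N}.
$$

This proves the claim. By the choice of $I$ we get $e(t)\le3/N$ for $t>I$. Therefore $A(I)\ge1-\gamma$, where $\gamma=3J/N$.

**The image of $S$ is almost a regular simplex.** By the definition of $A(I)$ and by (16), all squared distances between images of distinct points of $S$ lie in $[1-\gamma,1]$. Consider the matrix

$$
M_{uv}=1-\|f(u)-f(v)\|^2=\big(1-\|f(u)\|^2\big)-\|f(v)\|^2+2\langle f(u),f(v)\rangle,\qquad u,v\in S.
$$

It has rank at most $d+2$, unit diagonal, and off-diagonal entries in $[0,\gamma]$. By (4),

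$$
d+2\ge\frac{|S|}{1+|S|\gamma^2}\ge|S|-|S|^2\gamma^2. \qquad ∎
$$

*Proof of Theorem 4.2.* Let $N=\lceil n^{2/3}\rceil$, and let $J$ be the largest integer with $\Delta^{2^{J+3}}\le n^{1/6}$. For large $n$ we have $J\ge2$, and

$$
2^{J-1}>\frac{\log n}{192\log\Delta}.
$$

By (15), the $I+1$ copies of $Y$ contain $O(n^{5/6}\log n)$ points in total. Let $S$ consist of the remaining points, so that $|X|=n$. By Theorem B.2, relaxation below $2^{J-1}$ requires

$$
d\ge n-O(n^{5/6}\log n)-9J^2n^{2/3},
$$

which exceeds $n-n^{6/7}$ for large $n$. ∎

## Appendix C: Technicalities

**Lemma C.1 (One scale).** *Fix $u,v\in X$ and a scale $j$ in the construction of Section 3.2. Put $W_i=|B(u,r_i)|^{-\beta}$, and assume that $\sigma:=\delta(u,v)/r_{j-2}\le\beta/16$. Then*

*(i) $a_j\ge\frac{15}{16}\,\theta W_j$,*

*(ii) $b_j\le\theta\,(\sigma W_{j-2}+W_{j-2}-W_j)$,*

*(iii) $b_j\le\theta\sigma(1+\log n)\,W_{j-2}$.*

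*Proof.* We first estimate $k_j=k_j(u,v)$ by the argument of Mendel and Naor [19]. Write $\tau=\delta(u,v)$, $r=r_j$ and $H(\rho)=\log|B(u,\rho)|$. The ratio in (5) is at least $\exp(H(\rho-\tau)-H(\rho+\tau))$. Since $\tau\le r/8$,

$$
\int_{r/4}^{r/2}\big(H(\rho+\tau)-H(\rho-\tau)\big)\,d\rho=\int_{r/2-\tau}^{r/2+\tau}H-\int_{r/4-\tau}^{r/4+\tau}H\le2\tau\big(H(r)-H(r/8)\big).
$$

Jensen's inequality and $8\tau/r=\sigma/8$ now give

$$
k_j\ge\Big(\frac{|B(u,r_{j-1})|}{|B(u,r_j)|}\Big)^{\sigma/8}.
$$

In particular,

$$
k_j\ge W_j/W_{j-1}\qquad\text{and}\qquad1-k_j\le\sigma\log n. \tag{21}
$$

Next we estimate the capture probabilities. Taking $z=u$ in (6) shows that both $p_j(u)$ and $p_j(v)$ are at least $\theta(1-\sigma)W_{j-1}$. With (21), this proves (i).

A point $z$ that contributes a nonzero term to $p_j(u)$ or $p_j(v)$ satisfies $\delta(u,z)\le2r_{j-2}$. Hence $B(z,r_{j-1})\supseteq B(u,r_{j-2})$, and so

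$$
q_j\le\theta W_{j-2},\qquad|p_j(u)-p_j(v)|\le\theta\sigma W_{j-2}.
$$

It follows that

$$
b_j=|p_j(u)-p_j(v)|+\min\{p_j(u),p_j(v)\}(1-k_j)\le\theta W_{j-2}(\sigma+1-k_j).
$$

The first bound in (21) gives $W_{j-2}k_j\ge W_j$, which proves (ii). The second proves (iii). ∎

**Lemma C.2 (Poincaré inequality on a product).** *Let $Y=Y_0\times\dots\times Y_J$ be a product of finite sets. Let $T_j$ be a symmetric Markov operator on $Y_j$ with norm at most $\lambda_j$ on functions of mean zero, where $0=\lambda_0\le\lambda_1\le\dots\le\lambda_J\le1$. Draw $x\in Y$ uniformly.*

- *Obtain $x'$ from $x$ by one step of $T=T_0\otimes\dots\otimes T_J$.*
- *Independently draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell<j)=\lambda_j$ for $0\le j\le J$. Obtain $y$ from $x$ by resampling the coordinates $0,\dots,\ell$ uniformly and independently.*

*Then every $f:Y\to\mathbb R^d$ satisfies*

$$
\mathbb E\|f(x)-f(y)\|^2\le\mathbb E\|f(x)-f(x')\|^2.
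$$

*Proof.* Let $Q_j$ be the orthogonal projection of $L^2(Y;\mathbb R^d)$ that averages over the coordinates $0,\dots,j$, and let $Q_{-1}$ be the identity. The functions $f_j=(Q_{j-1}-Q_j)f$ are mutually orthogonal and sum to $f-\mathbb Ef$.

The operator $T$ commutes with every $Q_j$, so $\langle f_i,Tf_j\rangle=0$ for $i\ne j$. The function $f_j$ has mean zero in coordinate $j$ for every value of the other coordinates. Since the other factors of $T$ are contractions, $\|Tf_j\|_{L^2}\le\lambda_j\|f_j\|_{L^2}$. Thus

$$
\tfrac12\,\mathbb E\|f(x)-f(x')\|^2=\langle f,f-Tf\rangle\ge\sum_{j=0}^J(1-\lambda_j)\|f_j\|_{L^2}^2.
$$

On the other hand,

$$
\tfrac12\,\mathbb E\|f(x)-f(y)\|^2=\mathbb E_\ell\langle f,f-Q_\ell f\rangle=\sum_{j=0}^J\mathbb P(\ell\ge j)\,\|f_j\|_{L^2}^2,
$$

and $\mathbb P(\ell\ge j)=1-\lambda_j$. ∎

The last lemma is a weak form of the classical bounds on spherical codes [13]. We include a short proof by the tensor power argument of [1, 22].

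**Lemma C.3 (Spherical codes).** *Let $0<\varepsilon\le1/16$. If $M\ge\varepsilon^{-3}$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\varepsilon$, then $d\ge\log M/(60\varepsilon)$.*

*Proof.* Let $r\ge1$ be the largest integer with $\varepsilon^{-(2r+1)}\le M$. Then

$$
\log M<(2r+3)\log(1/\varepsilon)\le5r/\varepsilon.
$$

Let $x,y$ be independent uniform members of the family, and put $Z=\langle x,y\rangle$. Since $\mathbb EZ^{2r+1}=\|\mathbb E\,x^{\otimes(2r+1)}\|^2\ge0$, we have

$$
\mathbb E|Z|^{2r+1}\le2\,\mathbb EZ_+^{2r+1}\le2\big(\varepsilon^{2r+1}+1/M\big)\le4\varepsilon^{2r+1}.
$$

By Hölder's inequality, $\mathbb EZ^{2r}\le4\varepsilon^{2r}\le(4\varepsilon^2)^r$.

The Gram matrix of the vectors $x^{\otimes r}$ has rank at most $\binom{d+r-1}{r}\le(e(1+d/r))^r$. By (4), its rank is also at least $1/\mathbb EZ^{2r}$. Therefore $e(1+d/r)\ge1/(4\varepsilon^2)$. As $\varepsilon\le1/16$, this implies

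$$
d\ge\frac r{12\varepsilon^2}\ge\frac{\log M}{60\,\varepsilon}. \qquad ∎
$$

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[2] N. Alon, M. Bădoiu, E. D. Demaine, M. Farach-Colton, M. Hajiaghayi, and A. Sidiropoulos. Ordinal embeddings of minimum relaxation: general properties, trees, and ultrametrics. *ACM Transactions on Algorithms*, 4(4), 2008.

[3] D. Avdiukhin, V. Chatziafratis, O. Fischer, and G. Yaroslavtsev. Embedding dimension of contrastive learning and $k$-nearest neighbors. In *NeurIPS*, 2024.

[4] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 95, 2005.

[5] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

[6] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

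[7] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[8] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[9] V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-$k$ nearest neighbors. In *SOSA* (arXiv:2312.13490), 2024.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

[11] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

[12] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

[13] G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14, 1978.

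[14] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis*, 15, 2005.

[15] J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 29, 1964.

[16] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[17] H. Maehara. Dispersed points and geometric embedding of complete bipartite graphs. *Discrete & Computational Geometry*, 6, 1991.

[18] J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel Journal of Mathematics*, 93, 1996.

[19] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9, 2007.

[20] R. N. Shepard. The analysis of proximities: multidimensional scaling with an unknown distance function. I. *Psychometrika*, 27, 1962.

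[21] S. Snoeck, N. Bergam, and N. Verma. Compressibility barriers to neighborhood-preserving data visualization. arXiv:2508.07119, 2025.

[22] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20, 1974.
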